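\documentclass[10pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title[Limits of preconditioning algorithms]{Limits of preconditioning
algorithms for the sum of two monotone operators when the preconditioner is
positive definite but not invertible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alt\i parmak and Karahan stated that a preconditioned forward-backward
algorithm with a viscosity step converges strongly to a distinguished zero of
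the sum of two monotone operators, for every bounded self-adjoint positive
definite preconditioner $M$. We show that some algorithm has this property if
and only if $M$ is invertible. If it is not, then every deterministic algorithm
that evaluates the operators finitely often per iteration fails on a least
squares problem: the distinguished zero exists, but the iterates approach it
neither weakly nor in the $M$-norm. Randomized algorithms fail on convex
minimization problems. Two successive limits suffice whenever this zero exists.
If any zero is accepted, a modified viscosity step converges strongly for every
$M$, with fixed point residual $o(n^{-1/2})$ in the $M$-norm. When $M$ is neither
invertible nor compact, this rate is optimal among deterministic algorithms with
bounded iterates, so none of them keeps the $O(1/n)$ rate of Halpern's iteration.
We close with the consequences for preconditioners used in image restoration.
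\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a real Hilbert space, and let $A:H\to 2^H$ and $B:H\to H$ be monotone.
We consider the inclusion
\begin{equation}\label{inc}
0\in (A+B)(x)
\end{equation}
and write $\Omega$ for its solution set. The usual method for \eqref{inc} is
forward-backward splitting \cite{LM}. Lorenz and Pock \cite{LP} combined it with
inertia and with a linear preconditioner $M$. Their basic step is
\begin{equation}\label{T}
T=(I+\lambda M^{-1}A)^{-1}(I-\lambda M^{-1}B),
\end{equation}
and it is studied in the inner product $\ip{x}{y}_M=\ip{x}{My}$ with norm
$\|\cdot\|_M$. Dixit et al.\ \cite{Dixit} inserted $T$ into the normal
$S$-iteration. In 2021, Alt\i parmak and Karahan \cite{AK} added a viscosity step
in the sense of Moudafi \cite{Moudafi}:
\begin{equation}\label{AK}
\left\{\begin{array}{l}
y_n=x_n+\theta_n(x_n-x_{n-1}),\\
z_n=T\big((1-\alpha_n)y_n+\alpha_nTy_n\big),\\
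x_{n+1}=\beta_nf(z_n)+(1-\beta_n)Tz_n,
\end{array}\right.
\end{equation}
where $f$ is a contraction for the $M$-norm. Their Theorem 3.1 asserts strong
convergence to a point $p=P_\Omega f(p)$, which their proof identifies by
\begin{equation}\label{visc}
p\in\Omega,\qquad \ip{f(p)-p}{v-p}_M\le 0\quad\text{for all }v\in\Omega .
\end{equation}
(We disregard their condition $\inf\beta_n>0$, which contradicts their condition
$\beta_n\to0$.)

The operator $M$ in \cite{AK} is bounded, self-adjoint and positive definite,
where the last term means only that $\ip{Mx}{x}>0$ for $x\ne0$. This generality
is natural. A preconditioner that makes the level sets of an ill-posed least
squares problem uniformly round cannot be invertible; see Section 5.

Later work on non-invertible preconditioners makes further assumptions. For
$B=0$, Bredies, Chenchene, Lorenz and Naldi \cite{BCLN} proved weak convergence
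when $(M+A)^{-1}$ is Lipschitz. Sun, Yuan, Zhang and Zhao \cite{SYZZ} obtained
strong convergence of a Halpern variant, together with the accelerated rate
$\|x_n-Tx_n\|_M=O(1/n)$, when $M$ has closed range and $(M+A)^{-1}$ is
continuous. Related algorithms appear in \cite{BCF,YLHLT,ZZW}. On the negative
side, for $M=I$ the order $1/n$ of the residual is optimal \cite{PR,JR}, and the
iterates need not have a computable rate of convergence \cite{Neumann}. To our
knowledge, it has not been determined what can be achieved under the hypotheses
of \cite{AK} alone.

In this paper we study this question for all algorithms that evaluate $B$ and
the preconditioned resolvents of $A$ finitely often per iteration. We always
assume that \eqref{T} is defined on $H$ and that $\Omega\neq\emptyset$.
\begin{enumerate}
\item[(a)] If $M$ is not invertible, no deterministic algorithm converges to the
point \eqref{visc}, even weakly, on all least squares problems for which this
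point exists. Thus no change of the iteration can save the theorem of \cite{AK}.
The number of successive limits needed is exactly two.
\item[(b)] On convex minimization problems the same holds for randomized
algorithms. If a bound on $\Omega$ is known, weak convergence becomes possible,
but strong convergence does not.
\item[(c)] Strong convergence to a different point of $\Omega$ is possible for
every $M$, with $M$-norm residual $o(n^{-1/2})$. If $M$ is neither invertible nor
compact, no deterministic algorithm with bounded iterates has a better rate.
\item[(d)] The loss of acceleration is visible in finite dimensions. Over
preconditioners with condition number $\kappa$, and for deterministic algorithms
whose iterates are bounded by a fixed large multiple of the norm of a solution,
the optimal dimension-free order of this residual is
$\min\{n^{-1/2},\sqrt\kappa/n\}$.
\end{enumerate}

We use several known ideas. Choosing the directions of a chain orthogonally to
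earlier queries is the resisting oracle technique of Nemirovsky \cite{Nem}, which
Park and Ryu \cite{PR} applied to nonexpansive shifts. One cannot decide in the
limit whether a binary sequence has finitely many ones; this is classical (see
\cite{Gold}), and counting successive limits is the subject of \cite{SCI}. Our
estimate of consecutive iterates follows the pattern of Sabach and Shtern
\cite{SS}. Our contribution is to build these obstructions from the low end of
the spectrum of an arbitrary non-invertible $M$.

Section 2 fixes the model and collects lemmas. Section 3 proves (a), (c) and (d).
Section 4 proves (b), and Section 5 concerns image restoration.

\section{Preliminaries}

Throughout, $M$ is bounded, self-adjoint and positive definite, and
$\lambda\in(0,1]$ is fixed. Multiplying $M$, $A$ and $B$ by one positive constant
changes neither $T$ nor $\Omega$, so we assume $\|M\|=1$. Then
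$\|Mx\|\le\|x\|_M\le\|x\|$. We put $\kappa=\|M^{-1}\|$, with $\kappa=\infty$ if
$M$ is not invertible.

\begin{definition}
The pair $(A,B)$ is \emph{admissible} if $\Omega\ne\emptyset$ and the following
hold:
\begin{enumerate}
\item[(i)] $A$ is maximal monotone, and the resolvent
$(I+\mu M^{-1}A)^{-1}=(M+\mu A)^{-1}M$ is defined on all of $H$ for every
$\mu>0$;
\item[(ii)] $B=MB_0$, where $B_0:H\to H$ satisfies
$\|B_0x-B_0y\|_M^2\le\ip{x-y}{B_0x-B_0y}_M$ for all $x,y$.
\end{enumerate}
\end{definition}

The inequality in (ii) is the $M$-cocoercivity assumed in \cite{AK}. The domain
requirements make \eqref{T} meaningful, and they are automatic when $M$ is
invertible.

\begin{definition}
Let $f:H\to H$ be a contraction for the $M$-norm. A point satisfying
\eqref{visc} is called the \emph{viscosity point}.
\end{definition}

There is at most one such point. For $f(x)=kx$ with $0\le k<1$, the choice made in
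the experiments of \cite{AK}, it is the element of $\Omega$ of least $M$-norm.

\begin{definition}
At step $n\ge1$, a \emph{deterministic algorithm} evaluates $B$ at one point, then
evaluates one resolvent $(M+\mu A)^{-1}M$ at one point, and then outputs
$x_n\in H$. The points, the number $\mu$ and the output are arbitrary functions of
$M$, $f$ and the answers received so far. A \emph{randomized algorithm} is a family
of deterministic algorithms indexed by a random seed, whose queries and outputs on
each fixed problem are measurable functions of the seed.
\end{definition}

Answers are exact elements of $H$, and there is no span or continuity assumption.
Iteration \eqref{AK}, with any deterministic rule for its parameters, is such an
algorithm and uses three steps per iteration.

\begin{lemma}\label{basic}
\leavevmode
\begin{enumerate}
\item[(i)] For an admissible pair, $T$ is nonexpansive for the $M$-norm and its
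fixed point set is the closed convex set $\Omega$. If $x_n\rightharpoonup x$ and
$\|x_n-Tx_n\|_M\to0$, then $x\in\Omega$.
\item[(ii)] If $\{x_n\}$ is bounded and $\|x_n-x\|_M\to0$, then
$x_n\rightharpoonup x$.
\item[(iii)] Let $U:H\to H$ be nonexpansive for the $M$-norm and have a fixed
point. Then the pair $A=0$, $B=\frac12M(I-U)$ is admissible, $\Omega$ is the fixed
point set of $U$, and $I-T=\frac\lambda2(I-U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The point $w=(M+\mu A)^{-1}Mz$ is characterized by $M(z-w)\in\mu Aw$. With this,
the first sentence of (i) and part (iii) are the usual inner product computations
\cite{BC}, which do not use completeness. For the rest of (i), compare
$\|x_n-Tx\|_M\le\|x_n-x\|_M+o(1)$ with
$\|x_n-Tx\|_M^2=\|x_n-x\|_M^2+\|x-Tx\|_M^2+o(1)$. Part (ii) holds because $M$ has
dense range.
\end{proof}

\begin{lemma}\label{flat}
Suppose that $M$ is not invertible. Let $\varepsilon>0$ and let $Z\subset H$ be
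finite. The spectral subspace of $M$ for $[0,\varepsilon^2]$ contains a vector $v$
that is orthogonal to $Z$ in both inner products and satisfies $\|v\|_M=1$ and
$\|Mv\|\le\varepsilon$.
\end{lemma}

\begin{proof}
If this subspace had finite dimension, the injective operator $M$ would be bounded
below on it, and hence on $H$. So it contains a nonzero vector orthogonal to
$Z\cup MZ$. On this subspace $\|Mv\|\le\varepsilon\|v\|_M$.
\end{proof}

\begin{lemma}[\cite{Xu02}]\label{xu}
Let $V_n\ge0$ satisfy $V_{n+1}\le(1-\delta_n)V_n+\delta_nt_n$, where
$\delta_n\in[0,1]$, $\sum\delta_n=\infty$ and $\limsup t_n\le0$. Then $V_n\to0$.
\end{lemma}

\begin{lemma}[Baire]\label{baire}
A pointwise limit of a sequence of continuous real functions on a nonempty
complete metric space has a point of continuity.
\end{lemma}

\section{Main Results}

We first show that the viscosity point is out of reach when $M$ is not invertible.

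\begin{theorem}\label{imp}
Suppose that $M$ is not invertible, and let $f(x)=kx$ with $0\le k<1$. For every
deterministic algorithm there are a bounded linear operator $K:H\to\ell^2$ and a
vector $u_0$ with $\|u_0\|_M=1$ such that, with $b=Ku_0$, the pair
\[
A=0,\qquad Bx=K^*(Kx-b)
\]
is admissible, its viscosity point $p$ exists, and
\[
\limsup_{n\to\infty}\,|\ip{x_n-p}{u_0}_M|\ge\tfrac14 .
\]
This remains true if the algorithm is given $b$ and may evaluate $K$ and $K^*$
separately.
\end{theorem}

\begin{proof}
\textbf{Step 1: A family of problems.} Let $u_0,u_1,\dots$ be nonzero
$M$-orthogonal vectors with $\|u_0\|_M=1$, and put
$\ell_n(x)=\ip{x}{u_n}_M/\|u_n\|_M^2$. Each $u_n$ with $n\ge1$ will be of one of
two kinds:
\[
\text{\emph{short}: }\ \|u_n\|\le2^{-n};\qquad
\text{\emph{long}: }\ u_n=2^{-n}v\ \text{ with }\ \|v\|_M=1,\ \|Mv\|\le4^{-n}.
\]
In both cases $\|u_n\|_M\le2^{-n}$, so $\sigma=\sum_{n\ge1}\|u_n\|_M^2\le\frac13$.
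If $u_n$ is long, then
\begin{equation}\label{long}
|\ell_n(x)|\le2^{-n}\|x\|\qquad\text{for all }x\in H .
\end{equation}
Let $d_1,d_2,\dots$ be orthonormal in $\ell^2$, and define
\[
w_n=\frac{u_n}{\|u_n\|_M^2}-\frac{u_{n-1}}{\|u_{n-1}\|_M^2},\qquad
c_n=\frac{2^{-n}}{\|w_n\|},\qquad
Kx=\sum_{n\ge1}c_n\ip{x}{w_n}_M\,d_n .
\]
Then $K^*y=\sum c_n\ip{y}{d_n}Mw_n$ and $b=-c_1d_1$. Moreover $Bx=MQ(x-u_0)$, where
$Qx=\sum c_n^2\ip{x}{w_n}_Mw_n$ converges absolutely in $H$. By the Cauchy--Schwarz
inequality,
\[
\|Qx\|_M^2\le\Big(\sum c_n^2\ip{x}{w_n}_M^2\Big)\Big(\sum c_n^2\|w_n\|_M^2\Big)
\le\ip{Qx}{x}_M .
\]
Hence the pair is admissible. Since $\ip{x}{w_n}_M=\ell_n(x)-\ell_{n-1}(x)$,
\[
\Omega=\{x:Kx=b\}=\{x\in H:\ \ell_n(x)=\ell_0(x)-1\text{ for all }n\ge1\}.
\]

\textbf{Step 2: The viscosity point.} If $x\in\Omega$ and $\ell_0(x)=t$, then
Bessel's inequality gives
\begin{equation}\label{bessel}
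\|x\|_M^2\ge t^2+(1-t)^2\sigma .
\end{equation}
Suppose that infinitely many $u_n$ are long. Then \eqref{long} forces $t=1$ for
every $x\in\Omega$. Hence $p=u_0$ and $\ell_0(p)=1$.

Suppose instead that all but finitely many $u_n$ are short. Then
$u=\sum_{n\ge1}u_n$ converges in $H$. For every real $t$, the point $tu_0+(t-1)u$
lies in $\Omega$ and gives equality in \eqref{bessel}. Hence $p$ exists, and
$\ell_0(p)=\sigma/(1+\sigma)\le\frac14$.

\textbf{Step 3: The choice of the vectors.} An evaluation of $B$ consists of one
evaluation of $K$ and one of $K^*$. After repeating outputs, we may therefore
assume that the algorithm knows $b$ and that at step $n$ it submits
$(z_n,y_n)\in H\times\ell^2$, receives $(Kz_n,K^*y_n)$ and outputs $x_n$.

Fix $u_0$, a short $u_1$, and $d_1$. This determines $b$. When $(z_n,y_n)$ is
submitted, choose a unit vector $d_{n+1}$ orthogonal to
$d_1,\dots,d_n,y_1,\dots,y_n$. Choose $u_{n+1}$ to be $M$-orthogonal to
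$u_0,\dots,u_n,z_1,\dots,z_n$, and make it
\[
\text{long if $n\ge2$ and $\ell_0(x_{n-1})<\tfrac12$,}\qquad\text{short otherwise.}
\]
Lemma \ref{flat} allows both choices. The later vectors will satisfy
$\ip{z_n}{w_i}_M=0$ and $\ip{y_n}{d_i}=0$ for $i\ge n+2$. So the answers at step
$n$ are determined by the vectors already chosen, and they are the true answers for
the final operator $K$.

If $\ell_0(x_n)<\frac12$ infinitely often, then $\ell_0(p)=1$ by Step 2. Otherwise
$\ell_0(x_n)\ge\frac12$ for all large $n$, while $\ell_0(p)\le\frac14$. In both
cases $\limsup|\ell_0(x_n-p)|\ge\frac14$.
\end{proof}

Other points of $\Omega$ can be reached. For this we take a contraction for the
original norm, and we weight the viscosity step by operators.

\begin{theorem}\label{upper}
Let $(A,B)$ be admissible. Let $\varphi:H\to H$ be a $k$-contraction for the norm
of $H$, and let $q=P_\Omega\varphi(q)$, where $P_\Omega$ is the projection for that
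norm. Put $\gamma=6/(1-k)$ and $\beta_n=\gamma/(n+\gamma)$. For $x_0\in H$, define
\begin{equation}\label{new}
x_{n+1}=(M+\beta_nI)^{-1}\big(MTx_n+\beta_n\varphi(x_n)\big),\qquad n\ge0 .
\end{equation}
Then $\|x_n-q\|\to0$ and $\|x_n-Tx_n\|_M=o(n^{-1/2})$. Moreover, for $n\ge1$,
\begin{equation}\label{rate}
\|x_n-q\|\le CR,\qquad
\|x_n-Tx_n\|_M\le CR\,\min\Big\{\frac1{\sqrt n},\frac{\sqrt\kappa}{n}\Big\},
\end{equation}
where $R=\|x_0-q\|+\|\varphi(q)-q\|$ and $C$ depends only on $k$.
\end{theorem}

\begin{proof}
Put $d_n=\|x_n-q\|$, $D_n=\|x_n-q\|_M$, $s_n=\|x_{n+1}-Tx_n\|_M$ and
$t_n=\ip{\varphi(q)-q}{x_{n+1}-q}$. We write \eqref{new} as
\begin{equation}\label{eq}
M(x_{n+1}-Tx_n)+\beta_n\big(x_{n+1}-\varphi(x_n)\big)=0 .
\end{equation}

\textbf{Step 1: Boundedness on average.} Take the inner product of \eqref{eq} with
$2(x_{n+1}-q)$. Since $\|Tx_n-q\|_M\le D_n$, we obtain
\begin{equation}\label{one}
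s_n^2+D_{n+1}^2+(2-k)\beta_nd_{n+1}^2\le D_n^2+k\beta_nd_n^2+2\beta_nt_n .
\end{equation}
Let $V_n=D_n^2+\beta_nd_n^2$, so that $V_n\le2d_n^2$. As $\beta_{n+1}\le\beta_n$ and
$(1-k)\beta_n/2=3/(n+\gamma)$, it follows that
\begin{equation}\label{two}
V_{n+1}+(1-k)\beta_nd_{n+1}^2\le\Big(1-\frac3{n+\gamma}\Big)V_n+2\beta_nt_n .
\end{equation}
We use $2t_n\le\frac{1-k}2d_{n+1}^2+\frac{2}{1-k}R^2$ and multiply by $n+\gamma$.
This gives
\[
(n+\gamma)V_{n+1}+3d_{n+1}^2\le(n+\gamma-1)V_n+CR^2 .
\]
Summation yields
\begin{equation}\label{avg}
D_n\le CR,\qquad \sum_{i=0}^nd_i^2\le C(n+1)R^2 .
\end{equation}

\textbf{Step 2: Consecutive iterates.} Let $\Delta_n=x_n-x_{n-1}$. Subtracting two
consecutive equations \eqref{eq} gives
\[
M(\Delta_{n+1}-Tx_n+Tx_{n-1})
+\beta_n\big(\Delta_{n+1}-\varphi(x_n)+\varphi(x_{n-1})\big)
=(\beta_{n-1}-\beta_n)\big(x_n-\varphi(x_{n-1})\big).
\]
Take the inner product with $2\Delta_{n+1}$ and apply Young's inequality:
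\[
\|\Delta_{n+1}\|_M^2+\beta_n\|\Delta_{n+1}\|^2
\le\|\Delta_n\|_M^2+k\beta_n\|\Delta_n\|^2
+\frac{(\beta_{n-1}-\beta_n)^2}{(1-k)\beta_n}\|x_n-\varphi(x_{n-1})\|^2 .
\]
Let $W_n=\|\Delta_n\|_M^2+\beta_n\|\Delta_n\|^2$. As in Step 1, the first two terms
on the right add up to at most $(1-\frac3{n+\gamma})W_n$. Since
$\tau^3-3\tau^2\le(\tau-1)^3$ for $\tau\ge1$, we get
\[
(n+\gamma)^3W_{n+1}\le(n+\gamma-1)^3W_n+C(R^2+d_n^2+d_{n-1}^2),\qquad n\ge1 .
\]
By \eqref{avg}, summation gives $\|x_{n+1}-x_n\|_M\le CR\beta_n$ for all $n\ge0$.

\textbf{Step 3: Proof of \eqref{rate}.} Dividing \eqref{one} by $\beta_n$ and using
Step 2, we find
\begin{equation}\label{three}
s_n^2/\beta_n+(2-k)d_{n+1}^2\le kd_n^2+CR(D_n+D_{n+1})+2t_n .
\end{equation}
Since $2t_n\le(1-k)d_{n+1}^2+CR^2$, this implies
$s_n^2/\beta_n+d_{n+1}^2\le kd_n^2+CR^2$. Hence $d_n\le CR$ and
$s_n\le CR\sqrt{\beta_n}$. If $\kappa<\infty$, then \eqref{eq} also gives
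$s_n\le\sqrt\kappa\,\|M(x_{n+1}-Tx_n)\|\le CR\sqrt\kappa\,\beta_n$. Now
\eqref{rate} follows from $\|x_n-Tx_n\|_M\le s_n+CR\beta_n$.

\textbf{Step 4: Strong convergence.} By \eqref{rate} and Lemma \ref{basic}(i), the
sequence $\{x_n\}$ is bounded and its weak cluster points lie in $\Omega$. Thus
$\limsup t_n\le0$. Lemma \ref{xu} and \eqref{two} give $D_n\to0$. Upper limits in
\eqref{three} then show first that $d_n\to0$, and next that $s_n^2=o(\beta_n)$.
\end{proof}

\begin{corollary}\label{limits}
Let $f$ be a contraction for the $M$-norm. There are deterministic algorithms with
outputs $x_n^\delta$, indexed by $\delta\in(0,1]$, such that
\[
p=\lim_{\delta\to0}\ \lim_{n\to\infty}x_n^\delta\qquad\text{in the norm of }H
\]
for every admissible pair that has a viscosity point $p$. A single limit suffices
for all such $f$ and all such pairs if and only if $M$ is invertible.
\end{corollary}

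\begin{proof}
Let $k$ be the constant of $f$. The operator $F=M(I-f)$ is $2$-Lipschitz on $H$,
and $\ip{Fx-Fy}{x-y}\ge(1-k)\|x-y\|_M^2$. Hence
$\varphi=I-\frac\delta9(F+\delta I)$ is a contraction on $H$. With this $\varphi$,
iteration \eqref{new} converges to the point $q_\delta\in\Omega$ for which
$\ip{Fq_\delta+\delta q_\delta}{v-q_\delta}\ge0$ for all $v\in\Omega$. Combining
this with \eqref{visc}, we obtain
\[
(1-k)\|q_\delta-p\|_M^2+\delta\|q_\delta-p\|^2\le\delta\ip{p}{p-q_\delta}.
\]
So $\|q_\delta-p\|\le\|p\|$ and $\|q_\delta-p\|_M\to0$. By Lemma \ref{basic}(ii),
$q_\delta\rightharpoonup p$, and the same inequality gives $q_\delta\to p$.

If $M$ is invertible, then $F$ is strongly monotone on $H$, and Theorem \ref{upper}
applies to $\varphi=I-\eta F$ for small $\eta>0$, with $q=p$. The converse is
Theorem \ref{imp}.
\end{proof}

Halpern's iteration has residual $O(1/n)$ in the $M$-norm for every $M$, because
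that estimate \cite{SS} applies in the completion of $(H,\|\cdot\|_M)$. The next
theorem shows that the slower rate of Theorem \ref{upper} is the price of bounded
iterates.

\begin{theorem}\label{lower}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that $M$ is neither invertible nor compact. Let
$\varepsilon_1\ge\varepsilon_2\ge\dots>0$ satisfy $\sum\varepsilon_n^2<\infty$, and
let $\rho_n>0$ be arbitrary. For every deterministic algorithm there is an
admissible pair with $A=0$ and a unique solution such that, for every $n\ge1$,
\[
\|x_n-Tx_n\|_M\ge\varepsilon_n\qquad\text{or}\qquad\|x_n\|>\rho_n .
\]
\item[(ii)] Let $N\ge1$, $1\le\kappa<\infty$, $\rho>0$, and let
$M=\operatorname{diag}(1,\dots,1,1/\kappa)$ on $\mathbb R^{2N+3}$. For every
deterministic algorithm there is an admissible pair with $A=0$, $B$ affine and a
solution of norm one such that
\[
\|x_N-Tx_N\|_M\ge\frac\lambda6
\min\Big\{\frac1{\sqrt{N+1}},\frac{\sqrt\kappa}{\rho(N+1)}\Big\}
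\qquad\text{or}\qquad\|x_N\|>\rho .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{basic}(iii), it suffices to construct a map $U$ that is nonexpansive
for the $M$-norm. Step $n$ of the algorithm then amounts to evaluating $U$ at a
point $z_n$. Steps 1 to 3 prove (i), and Step 4 proves (ii).

\textbf{Step 1: A curve at the low end of the spectrum.} Put
$a_{n+1}=20\varepsilon_n/\lambda$ for $n\ge1$, and $a_1=a_2$. This sequence is
nonincreasing and square summable, so $na_n^2\to0$. Since $M$ is not compact, its
spectral subspace $H_+$ for some interval $(m,1]$ with $m>0$ has infinite
dimension. The two norms are equivalent on $H_+$.

For $j\in\mathbb Z$, the set $N_j=\{n\ge1:\sqrt{n+1}\,a_{n+1}>2^{j-1}\}$ is finite.
By Lemma \ref{flat} there are $M$-orthonormal vectors $v_j\in H_+^\perp$,
$j\in\mathbb Z$, with
\begin{equation}\label{vj}
\rho_n\|Mv_j\|\le a_{n+1}/10\qquad\text{for all }n\in N_j .
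\end{equation}
For $t\ge0$, define
\[
\tau_j(t)=\frac1{\sqrt2}\max\big\{0,\min\{t-2^{j-1},\,2^{j+1}-t\}\big\},\qquad
\Gamma(t)=\sum_{j\in\mathbb Z}\tau_j(t)v_j .
\]
On $[2^j,2^{j+1}]$ only $\tau_j$ and $\tau_{j+1}$ can be nonzero. Hence
$\Gamma(t)\in H$, $\Gamma(0)=0$, and $\Gamma$ is $1$-Lipschitz for the $M$-norm. On
the same interval, $\sqrt2\,\tau_j(t)\ge t/3$ if $t\le\frac32\cdot2^j$, and
$\sqrt2\,\tau_{j+1}(t)\ge t/3$ otherwise. Thus
\begin{equation}\label{tent}
\max_j\tau_j(t)\ge t/5 .
\end{equation}

\textbf{Step 2: The operator.} Let $e_1,e_2,\dots\in H_+$ be $M$-orthonormal. Write
$\xi_i=\ip{x}{e_i}_M$ and $\eta_i=\xi_i/a_i-1$, and define
\[
d(x)=\Big(\sum_{i\ge1}(a_i^2-a_{i+1}^2)\eta_i^2\Big)^{1/2},\qquad
Ux=a_1e_1+\sum_{i\ge1}\frac{a_{i+1}}{a_i}\,\xi_i\,e_{i+1}+\Gamma(d(x)).
\]
The last series converges in $H_+$, so $U$ maps $H$ into $H$. If
$\delta_i=\ip{x-x'}{e_i}_M$, then
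\[
\|Ux-Ux'\|_M^2\le\sum_i\frac{a_{i+1}^2}{a_i^2}\delta_i^2
+\sum_i\Big(1-\frac{a_{i+1}^2}{a_i^2}\Big)\delta_i^2\le\|x-x'\|_M^2 .
\]
With $\eta_0=0$ we have
\begin{equation}\label{res}
\ip{x-Ux}{e_i}_M=a_i(\eta_i-\eta_{i-1}).
\end{equation}
So all $\eta_i$ vanish at a fixed point, and $\sum a_ie_i\in H_+$ is the unique
fixed point of $U$.

When $z_n$ is submitted, we choose $e_n\in H_+$ to be $M$-orthogonal to
$e_1,\dots,e_{n-1}$, to $z_1,\dots,z_n$ and to $x_1,\dots,x_{n-1}$. Then $\xi_i=0$
at $z_n$ for all $i\ge n$, so $Uz_n$ is determined by $e_1,\dots,e_n$ and $\Gamma$.
Also $\xi_i=0$ at $x_n$ for all $i>n$.

\textbf{Step 3: The estimate.} Let $r=\|x_n-Ux_n\|_M$, and suppose that
$r<a_{n+1}/10$ and $\|x_n\|\le\rho_n$. At $x_n$ we have $\eta_i=-1$ for $i>n$. By
\eqref{res} and the Cauchy--Schwarz inequality,
$\eta_i^2\le r^2\sum_{l\le i}a_l^{-2}$. Therefore
\[
a_{n+1}^2\le d(x_n)^2\le a_{n+1}^2
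+r^2\sum_{l=1}^na_l^{-2}\sum_{i=l}^n(a_i^2-a_{i+1}^2)
\le a_{n+1}^2+nr^2\le(n+1)a_{n+1}^2 .
\]
By \eqref{tent}, $\tau_j(d(x_n))\ge a_{n+1}/5$ for some $j$. For this $j$ we have
$d(x_n)>2^{j-1}$, so $n\in N_j$. Now \eqref{vj} gives
\[
r\ge\ip{Ux_n-x_n}{v_j}_M\ge\tau_j(d(x_n))-\rho_n\|Mv_j\|\ge a_{n+1}/10,
\]
a contradiction. Since $\|x_n-Tx_n\|_M=\lambda r/2$, part (i) follows.

\textbf{Step 4: Finite dimensions.} Let $v$ be $\sqrt\kappa$ times the last
coordinate vector, so that $\|v\|_M=1$ and $\|Mv\|=\kappa^{-1/2}$. Put
$a=(N+1)^{-1/2}$, $\delta=\rho/\sqrt\kappa$ and $\psi=\arctan(a/\delta)$. In the
span of the first $2N+2$ coordinates, choose orthonormal vectors
$e_1,\dots,e_{N+1}$ in turn, with $e_n\perp z_1,\dots,z_n$, where $z_{N+1}=x_N$.
This imposes at most $2N+1$ conditions at each stage. With $\xi_i=\ip{x}{e_i}_M$
and $s=\ip{x}{v}_M$, let
\[
Ux=ae_1+\sum_{i=1}^N\xi_ie_{i+1}+\big(s\cos\psi+(\xi_{N+1}-a)\sin\psi\big)v .
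\]
This map is nonexpansive for the $M$-norm and fixes the unit vector $a\sum e_i$. As
before, $Uz_n$ is determined by $e_1,\dots,e_n$. If $\|x_N\|\le\rho$, then at $x_N$
we have $|s|\le\delta$ and $\xi_{N+1}=0$. Hence
\[
\ip{x_N-Ux_N}{v}_M\ge a\sin\psi-(1-\cos\psi)\delta=\sqrt{a^2+\delta^2}-\delta
\ge\frac{a^2}{a+2\delta}\ge\frac13\min\Big\{a,\frac{a^2}\delta\Big\}.
\]
Multiplying by $\lambda/2$ completes the proof.
\end{proof}

\begin{remark}
Let $M$ be as in (i), and take $\varepsilon_n=1/(\sqrt n\log(n+1))$. A
deterministic algorithm with residual $O(1/n)$ on every admissible pair then has,
on some pair, iterates that eventually exceed any prescribed sequence $\rho_n$.

For such $M$, the rate $o(n^{-1/2})$ of Theorem \ref{upper} cannot be replaced by
$O(\omega_nn^{-1/2})$ for any fixed $\omega_n\to0$, by any deterministic algorithm
with bounded iterates. To see this, choose $n_1<n_2<\dots$ with
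$\omega_{n_i}\le4^{-i}$, and apply (i) with $\rho_n=n$ and
$\varepsilon_n=\sum_{i:\,n_i\ge n}2^{-i}n_i^{-1/2}$.

Finally, for $x_0=0$ and $\varphi=0$ we have $R=2\dist(0,\Omega)$ in \eqref{rate}.
So (ii) matches \eqref{rate} in both $N$ and $\kappa$, for every fixed sufficiently
large $\rho$.
\end{remark}

\section{Application to Convex Minimization Problem}

We now consider the minimization of a continuous convex function $g$, so that
$A=\partial g$ and $B=0$. The resolvent maps $z$ to the minimizer of
$g+\frac1{2\mu}\|\cdot-z\|_M^2$. In this class we can also treat randomized
algorithms and bounded solution sets.

\begin{theorem}\label{random}
Suppose that $M$ is not invertible, and let $f(x)=kx$ with $0\le k<1$. Let
$\mathcal G$ be the class of continuous convex functions $g$ for which
$(\partial g,0)$ is admissible and has a viscosity point $p$.
\begin{enumerate}
\item[(i)] No randomized algorithm satisfies $\ip{x_n-p}{u}_M\to0$ in probability
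for all $u\in H$ and all $g\in\mathcal G$.
\item[(ii)] There is a ball in $H$ such that no randomized algorithm satisfies
$\|x_n-p\|\to0$ in probability for all $g\in\mathcal G$ whose minimizers lie in
this ball.
\end{enumerate}
Both statements also hold for admissible pairs $(0,\nabla h)$ with $h$ convex and
differentiable.
\end{theorem}

\begin{proof}
Let $S=\{0,1\}^{\mathbb N}$ with the product topology, and let $S_0$ be the set of
sequences with finitely many ones. By Lemma \ref{flat} there are $M$-orthonormal
vectors $e,e_0,e_1,\dots$ that are also mutually orthogonal in $H$ and satisfy
$\|Me_i\|\le4^{-i}$. In particular $\|e_i\|\ge4^i$.

\textbf{Step 1: Two families of sets.} For each part we define convex sets
$C_1(s)\supset C_2(s)\supset\cdots$, for $s\in S$. They contain $e_0$ and are
$M$-orthogonal to $e$, and $C_j(s)$ depends only on $s_1,\dots,s_j$. We check that
$\bigcap_jC_j(s)$ has an element $p(s)$ of least $M$-norm, and we give a function
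$\chi:H\to[0,1]$ with
\begin{equation}\label{chi}
\chi(p(s)+te)=\mathbf 1_{S_0}(s)\qquad\text{for all real }t .
\end{equation}

For (i), let
\[
C_j(s)=\big\{x\in H:\ \ip{x}{e}_M=0,\ \
\ip{x}{e_i}_M=2^{-i}s_i\big(1-\ip{x}{e_0}_M\big)\text{ for }1\le i\le j\big\}.
\]
If $s\notin S_0$, the bound $|\ip{x}{e_i}_M|\le4^{-i}\|x\|$ forces
$\ip{x}{e_0}_M=1$ on the intersection, so $p(s)=e_0$. If $s\in S_0$, the argument
after \eqref{bessel} applies with $\sigma=\sum4^{-i}s_i$. It shows that $p(s)$
exists and $\ip{p(s)}{e_0}_M\le\frac14$. We take
$\chi(x)=\min\{1,2|1-\ip{x}{e_0}_M|\}$.

For (ii), put $v_i=(1-2^{-i})e_0+e_i/\|e_i\|$ for $i\ge1$, and let $D_i$ be the
closed convex hull of $\{v_j:j\ge i\}$. The $v_j$ are bounded and tend to $e_0$
weakly and in the $M$-norm. Hence $\bigcap_iD_i=\{e_0\}$. For $j>i$,
\[
\ip{v_i}{v_j-v_i}_M=(1-2^{-i})(2^{-i}-2^{-j})-\|e_i\|^{-2}\ge2^{-i-2}-16^{-i}>0,
\]
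so $v_i$ is the element of least $M$-norm in $D_i$. We take
$C_j(s)=D_{1+s_1+\dots+s_j}$ and
$\chi(x)=\min\{1,\dist(x,\operatorname{span}\{e,e_0\})\}$, with the distance taken
in $H$.

\textbf{Step 2: The functions.} For $t\in[0,1)$, let
$I_j(t)=2^{-j}[\lfloor2^jt\rfloor,\lfloor2^jt\rfloor+1]$ and $K_j=C_j(s)+I_j(t)e$.
For $1\le J\le\infty$, define
\[
g^J_{s,t}(x)=\sup_{j\le J}\,4^{-j}\dist_M(x,K_j)^2
\]
on the completion $\widehat H$ of $(H,\|\cdot\|_M)$. The $j$th term is at most
$4^{-j}(\|x-e_0\|_M+1)^2$, whatever $s$ and $t$ are. So these functions are convex
and continuous.

Let $P_j$ be the projection in $\widehat H$ onto the closure of $K_j$. In (i), the
set $K_j$ constrains only the component of $x$ in
$\operatorname{span}\{e,e_0,\dots,e_j\}$, so $I-P_j$ takes values in $H$. In (ii),
the set $K_j$ is weakly compact and hence closed in $\widehat H$, so $P_j$ takes
values in $H$. In both cases the minimizers of $g^\infty_{s,t}$ in $H$ form the set
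$\bigcap_jC_j(s)+te$, and the viscosity point is $p(s)+te$. In (ii), all the
minimizers lie in the bounded set $D_1+[0,1]e$.

Let $g=g^J_{s,t}$, $z\in H$ and $\mu>0$, and let $w$ minimize
$g+\frac1{2\mu}\|\cdot-z\|_M^2$ over $\widehat H$. If $g(w)=0$, then
$0\le g\le\|\cdot-w\|_M^2$. The only subgradient at $w$ is then $0$, so $w=z$. If
$g(w)>0$, then near $w$ the function $g$ is the maximum of finitely many of its
terms, and these are differentiable. So $z-w$ is a finite sum
$\sum\mu_j(w-P_jw)$ with $\mu_j\ge0$, and the preceding paragraph shows that
$w\in H$. Thus the restriction of $g$ to $H$ gives an admissible pair.

Now let $J=\infty$ and $\ip{z}{e}_M\ne t$. Then $z$ is not a minimizer, so
$g(w)>0$. By the uniform bound on the terms there is $J_0$ such that $g$ coincides
near $w$ with every $g^{J'}_{s',t}$ for which
\begin{equation}\label{agree}
J_0\le J'\le\infty\qquad\text{and}\qquad s'_i=s_i\ \text{ for }i\le J_0 .
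\end{equation}
All these functions give the same answer to the query $(z,\mu)$.

\textbf{Step 3: The outputs depend on finitely many digits.} Fix the seed. There
are only countably many functions $g^J_{s,t}$ with $J<\infty$. Run the algorithm on
each of them, and let $E$ be the countable set of the numbers $\ip{z}{e}_M$, where
$z$ ranges over all the resulting queries.

Let $t\notin E$ and $s\in S$. We claim that for every $n$ there is $J_0$ such that
the first $n$ steps are the same for all the functions \eqref{agree}. Suppose that
this holds for $n$. The next query is then also made on $g^{J_0}_{s,t}$, so it
satisfies $\ip{z}{e}_M\ne t$. By Step 2, the claim holds for $n+1$ with a larger
$J_0$. Consequently the output $x_n$ on $g^\infty_{s,t}$ is a locally constant
function of $s$, and it equals the output on $g^J_{s,t}$ for all large $J$.

\textbf{Step 4: Conclusion.} Let $t$ be uniform on $[0,1)$ and independent of the
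seed. Then $t\notin E$ almost surely. By Step 3 and dominated convergence, the
expectation $\Phi_n(s)=\mathbb E\,\chi(x_n)$ on the problem $g^\infty_{s,t}$ is well
defined and continuous in $s$. If the algorithm converged as in (i) or (ii), then
\eqref{chi} would give $\Phi_n\to\mathbf 1_{S_0}$ pointwise. Both $S_0$ and its
complement are dense, so this limit is nowhere continuous. This contradicts
Lemma \ref{baire}.

For the last assertion, replace $g$ by
$h(z)=\min_x\{g(x)+\frac12\|x-z\|_M^2\}$. This function has the same minimizers,
and $\nabla h(z)=M(z-w)$, where $w$ is the resolvent at $z$ with $\mu=1$. Since the
resolvent is firmly nonexpansive for the $M$-norm, the pair $(0,\nabla h)$ is
admissible. Each evaluation of $\nabla h$ is one evaluation of the resolvent.
\end{proof}

\begin{remark}
Strong convergence cannot be replaced by weak convergence in (ii). Let $C$ be a
known closed ball containing $p$. It is closed in $\widehat H$; let $P$ be the
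projection of $\widehat H$ onto it, and extend $T$ and $f$ by continuity. The fixed
point set of $PT$ is $C\cap\Omega$. By the viscosity theorem of Xu \cite{Xu04}, the
sequence $x_{n+1}=\frac1{n+1}f(x_n)+\frac n{n+1}PTx_n$ converges in $\widehat H$ to
the solution of \eqref{visc} with $C\cap\Omega$ in place of $\Omega$, which is $p$.
By Lemma \ref{basic}(ii), $Px_n\rightharpoonup p$ in $H$.
\end{remark}

\section{Applications to Image Restoration Problem}

In image restoration one minimizes $h(x)=\frac12\|Kx-b\|^2$, often with an added
regularizer, where $K$ is a blur and $b$ is the observed image. A preconditioner
makes the level sets of $h$ uniformly round exactly when
\begin{equation}\label{round}
c\|x\|_M^2\le\|Kx\|^2\le c'\|x\|_M^2\qquad\text{for all }x\in H,
\end{equation}
with constants $c,c'>0$. On $L^2(\mathbb R^2)$, Gaussian blur and motion blur are
Fourier multipliers whose symbols are nonzero almost everywhere and are not bounded
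away from zero. So $K^*K$ is positive definite and is neither invertible nor
compact, and the same holds for every $M$ satisfying \eqref{round}. Theorems
\ref{imp}, \ref{lower}(i) and \ref{random} therefore apply to all these
preconditioners. The hard problems are built from $M$; we do not claim that they
are convolutions themselves.

Iteration \eqref{new} uses one extra operation, $(M+\beta_nI)^{-1}$, which is a
Fourier multiplier whenever $M$ is. The next example shows that linear combinations
of forward-backward steps cannot replace it, even if the solution is unique and
\eqref{round} holds with $c$ and $c'$ close to one. For other examples of Krylov
subspaces that miss the solution, see \cite{CMN}.

\begin{example}
Suppose that $M$ is not invertible, and let $0<\varepsilon<1$. Choose
$m_0>m_1>\dots>0$ such that $c_j=4\sqrt{m_{j+1}/m_j}\le\varepsilon/4$ and the
spectral subspace of $M$ for $(m_j/2,m_j]$ contains a vector $e_j$ with
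$\|e_j\|_M=1$. These subspaces are mutually orthogonal, $\|Me_j\|^2\le m_j$ and
$\|e_j\|^2\le2/m_j$. With $\xi_j=\ip{x}{e_j}_M$, Bessel's inequality gives
$\sum\xi_j^2/m_j\le\|x\|^2$. Hence
\[
Lx=\sum_{j\ge0}c_j\xi_je_{j+1}+\sum_{j\ge0}c_j\xi_{j+1}e_j
\]
is bounded on $H$, because each sum has squared norm at most $32\|x\|^2$. For the
$M$-inner product, $L$ is symmetric with norm at most $\varepsilon/2$. Put
\[
Q=\frac{I-L}{1+\varepsilon/2},\qquad K=(MQ)^{1/2},\qquad b=Ke_0 .
\]
Then \eqref{round} holds with $c=1-\varepsilon$ and $c'=1$. The pair $(0,\nabla h)$
is admissible, $\Omega=\{e_0\}$, and $Tx=x-\lambda Q(x-e_0)$.

Define numbers $\pi_j$ by $\pi_0=1$ and $c_j\pi_{j+1}+c_{j-1}\pi_{j-1}=\pi_j$,
where terms with index $-1$ are zero. The numbers $\psi_j=\sqrt{m_j}\,|\pi_j|$
satisfy $\psi_{j+1}\le(\psi_j+\psi_{j-1})/4$, so they are summable. Thus
$y=\sum\pi_jMe_j$ belongs to $H$, and $\ip{y}{e_j}=\pi_j$. The recursion gives
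$\ip{y}{Lx}=\sum\pi_j\xi_j=\ip{y}{x}$ for all $x$. So $y$ is orthogonal to the range
of $Q$, whereas $\ip{y}{e_0}=1$.

The range of $Q$ is a linear subspace that $T$ maps into itself. It therefore
contains all iterates of \eqref{AK} when $x_0=x_1=0$ and $f(x)=kx$, for every choice
of $\theta_n$, $\alpha_n$ and $\beta_n$. The same holds for every method that starts
at zero and uses only $T$ and linear combinations, such as the preconditioned
conjugate gradient method. No subsequence of such iterates converges weakly to the
solution. If $h(x_n)\to0$, then $\|x_n-e_0\|_M\to0$, and Lemma \ref{basic}(ii) shows
that $\|x_n\|\to\infty$. By Theorem \ref{upper}, iteration \eqref{new} converges
strongly on this problem.
\end{example}

\section{Conclusion}

We showed that some algorithm converges to the viscosity point of every admissible
problem that has one if and only if the positive definite preconditioner is
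invertible. Otherwise exactly two successive limits are needed. Strong convergence
to some solution remains possible for every such preconditioner. When it is neither
invertible nor compact, however, the best rate of the $M$-norm residual that is
compatible with bounded iterates drops to $o(n^{-1/2})$.

Our lower bounds on the residual concern deterministic algorithms and use operators
that are not gradients. We have not determined the optimal rate for randomized
algorithms, for convex minimization, or for compact non-invertible preconditioners.

\begin{thebibliography}{99}

\bibitem{AK} E. Alt\i parmak and I. Karahan, \emph{A new preconditioning algorithm
for finding a zero of the sum of two monotone operators and its application to image
restoration problem}, arXiv:2108.05151.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone
Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

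\bibitem{SCI} J. Ben-Artzi, M. J. Colbrook, A. C. Hansen, O. Nevanlinna and
M. Seidel, \emph{Computing spectra -- On the Solvability Complexity Index hierarchy
and towers of algorithms}, arXiv:1508.03280.

\bibitem{BCF} R. I. Bo\c t, E. Chenchene and J. M. Fadili, \emph{Fast
Krasnoselskii--Mann method with overrelaxation and preconditioners},
arXiv:2411.18574.

\bibitem{BCLN} K. Bredies, E. Chenchene, D. A. Lorenz and E. Naldi, \emph{Degenerate
preconditioned proximal point algorithms}, SIAM J. Optim. 32 (2022), 2376--2401.

\bibitem{CMN} N. Caruso, A. Michelangeli and P. Novati, \emph{On Krylov solutions to
infinite-dimensional inverse linear problems}, Calcolo 56 (2019), article 32.

\bibitem{Dixit} A. Dixit, D. R. Sahu, P. Gautam, T. Som and J. C. Yao, \emph{An
accelerated forward-backward splitting algorithm for solving inclusion problems with
applications to regression and link prediction problems}, J. Nonlinear Var. Anal. 5
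(2021), 79--101.

\bibitem{Gold} E. M. Gold, \emph{Limiting recursion}, J. Symbolic Logic 30 (1965),
28--48.

\bibitem{JR} U. Jang and E. K. Ryu, \emph{Higher-order derivatives do not accelerate
the computation of fixed points}, arXiv:2607.05947.

\bibitem{LM} P.-L. Lions and B. Mercier, \emph{Splitting algorithms for the sum of
two nonlinear operators}, SIAM J. Numer. Anal. 16 (1979), 964--979.

\bibitem{LP} D. A. Lorenz and T. Pock, \emph{An inertial forward-backward algorithm
for monotone inclusions}, J. Math. Imaging Vision 51 (2015), 311--325.

\bibitem{Moudafi} A. Moudafi, \emph{Viscosity approximation methods for fixed-points
problems}, J. Math. Anal. Appl. 241 (2000), 46--55.

\bibitem{Nem} A. S. Nemirovsky, \emph{Information-based complexity of linear
operator equations}, J. Complexity 8 (1992), 153--175.

\bibitem{Neumann} E. Neumann, \emph{Computational problems in metric fixed point
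theory and their Weihrauch degrees}, Log. Methods Comput. Sci. 11 (2015), no. 4.

\bibitem{PR} J. Park and E. K. Ryu, \emph{Exact optimal accelerated complexity for
fixed-point iterations}, Proc. 39th International Conference on Machine Learning,
2022.

\bibitem{SS} S. Sabach and S. Shtern, \emph{A first order method for solving convex
bilevel optimization problems}, SIAM J. Optim. 27 (2017), 640--660.

\bibitem{SYZZ} D. Sun, Y. Yuan, G. Zhang and X. Zhao, \emph{Accelerating
preconditioned ADMM via degenerate proximal point mappings}, arXiv:2403.18618.

\bibitem{Xu02} H.-K. Xu, \emph{Iterative algorithms for nonlinear operators},
J. London Math. Soc. 66 (2002), 240--256.

\bibitem{Xu04} H.-K. Xu, \emph{Viscosity approximation methods for nonexpansive
mappings}, J. Math. Anal. Appl. 298 (2004), 279--291.

\bibitem{YLHLT} L. Yang, H. Lan, D. Hou, L. Liang and K.-C. Toh, \emph{An inexact
Halpern-accelerated preconditioned generalized proximal point algorithm for the
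maximal monotone inclusion problem}, arXiv:2610.05742.

\bibitem{ZZW} S. Zhang, H. Zhang and H. Wang, \emph{HPPP: Halpern-type
preconditioned proximal point algorithms and applications to image restoration},
arXiv:2407.13120.

\end{thebibliography}
\end{document}
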